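# Near-Minimax Conditional Optimal Transport for General Ground Costs and Covariate Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of the Optimal Transport (OT) cost and plan between two conditional distributions from $m$ samples of each joint distribution. The conditionals are Hölder in the covariate with respect to a 1-Wasserstein distance. The ground cost may be any nonnegative Hölder function that vanishes on the diagonal of a compact metric space of finite box dimension. The two covariate marginals, and the measure over which the cost is averaged, are arbitrary.

We give a formula that determines the minimax risk up to a factor $m^{o(1)}$, and up to logarithms when the covariate marginals have regular volume growth. The ground cost enters the formula only through a combinatorial quantity, which we call its local rank. The upper bound is attained by a regularized transport problem with a fixed regularization weight, although we do not show that this problem can be solved efficiently. The lower bound already holds for the scalar cost. As a special case, the ordinary empirical OT cost is minimax optimal up to $m^{o(1)}$ for every ground cost of this kind.

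## 1 INTRODUCTION

Many applications of OT compare two conditional laws $s_x$ and $t_x$ at a common value $x$ of a covariate. Examples include predicting the response of cells to a dosage (Bunne et al., 2022) and bounding causal effects (Lin et al., 2026). The data come from the two joint distributions. A given value of $x$ is usually seen at most once, and the two covariate marginals may differ.

Manupriya et al. (2024) formulated Conditional Optimal Transport (COT) in this generality, with a free choice of ground cost. They enforce the marginal constraints through kernelized least squares. For neural conditional generators and suitable kernels, they bound the excess of their regularized objective by $O(m^{-1/4})$. That bound is not a rate for the transport cost itself, so their formulation raises a basic question. For a given ground cost and given covariate marginals, how accurately can COT be estimated?

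The minimax theory of OT usually treats one family of costs at a time, with a lower bound built from the geometry of that family. We answer the question for general costs. The key fact is that the dual potentials of OT are minima of columns of the cost matrix. Whenever the potentials form a large class, the cost matrix therefore contains a large optimal assignment with a strict margin. We show that such an assignment always yields a hard estimation problem. The same quantity then controls both the upper and the lower bound.

**Contributions.** The following hold for Hölder costs vanishing on the diagonal, response spaces of finite box dimension, and Wasserstein-Hölder conditionals.

- We define the local rank of a ground cost and use it to determine the minimax risk of COT up to $m^{o(1)}$, under arbitrary covariate shift. For regular covariate marginals, the gap is polylogarithmic.
- We construct a conditional plan that attains this rate without knowing the covariate marginals. Its marginal errors are measured against all dual potentials. In this loss, estimating the whole plan is no harder than estimating its averaged cost, up to the same factors.
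- We deduce that the unconditional empirical OT cost is minimax optimal up to $m^{o(1)}$.
- We evaluate the formula in four settings.

## 2 PRELIMINARIES

Covariates lie in $\mathbb R^p$. Responses lie in a compact metric space $(\mathcal Y,\varrho)$ of diameter at most 1, and $W_1$ is the 1-Wasserstein distance for $\varrho$. We write $\mathbb D=\{1,\frac12,\frac14,\dots\}$ and assume $m\ge3$. The letter $C$ denotes universal constants.

**Ground cost.** The cost $c:\mathcal Y\times\mathcal Y\to[0,1]$ is continuous and has maximum 1. Every row $c(y,\cdot)$ and every column $c(\cdot,z)$ has minimum 0. After scaling, this covers every nonzero continuous cost with $c\ge0$ and $c(y,y)=0$. We assume no symmetry, convexity or triangle inequality.

**Optimal Transport.** Let $W_c(\mu,\nu)$ be the minimum of $\int c\,d\pi$ over plans with marginals $\pi_1=\mu$ and $\pi_2=\nu$. The dual potentials and their seminorm are
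$$\mathcal F=\Big\{y\mapsto\min_z\,[c(y,z)-g(z)]:\ g\text{ continuous}\Big\},\qquad \|\mu-\mu'\|_{\mathcal F}=\sup_{f\in\mathcal F}\Big|\int f\,d(\mu-\mu')\Big|.$$
The class $\mathcal F$ contains 0 and is closed under adding constants. Its members inherit the modulus of continuity of $c$ and have oscillation at most 1. Let $\mathcal F'$ be the same class for the transposed cost. Kantorovich duality gives
$$|W_c(\mu,\nu)-W_c(\mu',\nu')|\le\|\mu-\mu'\|_{\mathcal F}+\|\nu-\nu'\|_{\mathcal F'}.\tag{1}$$

**Resolution.** Let $\mathcal N(\epsilon)$ be the least size of an $\epsilon$-net of $\mathcal Y$. Let $\delta=2^{-J}$ be the largest element of $\mathbb D$ such that $c$ changes by at most $1/m$ when one argument moves by at most $2\delta$. Put
$$\Lambda=\log\big(m\,\mathcal N(\delta)/\delta\big).$$
If $c$ is Hölder and $\mathcal Y$ has finite upper box dimension, then $\Lambda=O(\log m)$.

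## 3 RELATED WORK

Tabak et al. (2021) and Bunne et al. (2022) learn conditional transport maps, and Manupriya et al. (2024) learn conditional plans. The closest rate result is that of Lin et al. (2026). For Lipschitz costs on compact subsets of $\mathbb R^d$ and $W_1$-Lipschitz conditionals, they estimate the COT value at the rate $m^{-1/(p+\max(d,2))}$, up to a logarithm. They handle covariate shift under overlap, using an estimated propensity score.

A related line of work estimates the conditional law itself in Wasserstein loss. Bénézet et al. (2024) analyze local empirical measures, and Park et al. (2026) obtain minimax rates over all covariate laws. Some regularity in $x$ is known to be necessary for conditional density estimation (Li et al., 2022).

For unconditional OT, Chizat et al. (2020) and Hundrieser et al. (2024) bound the empirical error through the entropy of the potentials. Minimax lower bounds are known for powers of a distance and for regular translation-invariant costs (Niles-Weed and Rigollet, 2022; Manole and Niles-Weed, 2024; Kato and Wang, 2026). Table 1 summarizes the comparison.

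*Table 1: Scope of related results.*

| Work | Quantity controlled | Cost | Covariates |
|---|---|---|---|
| Manupriya et al. | regularized objective (upper bound) | general | marginals may differ |
| Lin et al. | COT value (upper bound) | Lipschitz, Euclidean space | overlap |
| Park et al. | conditional law (minimax) | Wasserstein loss | no shift |
| Manole and Niles-Weed | OT value (near-minimax) | regular, translation-invariant | none |
| This paper | COT value and plan (near-minimax) | Hölder, finite box dimension | arbitrary |

We use several existing ideas.

- The local rank is a version, with margin and locality, of the tropical rank of a matrix (Develin et al., 2005).
- The counting step in Lemma 1 is that of Alon et al. (1997).
- Our partitions of unity follow Johnson et al. (1986).
- Moment-matching priors go back to Lepski et al. (1999) and Cai and Low (2011). We use the reweighting device of Wu and Yang (2016). Priors with very different absolute means also appear in tolerant testing (Canonne et al., 2022).
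- Niles-Weed and Rigollet (2022) bound a Wasserstein distance from below by total variation under one hypothesis, and from above by a random-fluctuation estimate under the other.

Two steps allow us to treat general costs. The first extracts a strict assignment from the entropy of the potentials. The second selects a scale at which the rank itself supplies the fluctuation estimate.

## 4 PROBLEM FORMULATION

Fix $L>0$, $\alpha\in(0,1]$ and three arbitrary probability measures $s_X,t_X,a$ on $\mathbb R^p$. The unknown conditionals $s_x,t_x\in\mathcal P(\mathcal Y)$ are defined for all $x\in\mathbb R^p$ and satisfy
$$W_1(s_x,s_{x'})\le L|x-x'|^\alpha,\qquad W_1(t_x,t_{x'})\le L|x-x'|^\alpha.\tag{2}$$
We observe $m$ independent pairs $(X_i,Y_i)$ with $X_i\sim s_X$ and $Y_i\mid X_i\sim s_{X_i}$. We also observe an independent sample of size $m$ from $t_X$ and $(t_x)$. The target and its minimax risk are
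$$\mathrm{COT}(s,t)=\int W_c(s_x,t_x)\,da(x),\qquad \mathfrak M_m=\inf_{\hat\Theta}\ \sup_{(s_x),(t_x)}\ \mathbb E\big|\hat\Theta-\mathrm{COT}(s,t)\big|,$$
where the supremum is over conditionals satisfying (2). The measures $s_X,t_X,a$ stay fixed in this definition. Our lower bounds thus hold for each choice of them, even if it is known to the estimator.

The error of a plan $\pi$ at $x$ is
$$\mathcal E_x(\pi)=\Big|\int c\,d\pi-W_c(s_x,t_x)\Big|+\|\pi_1-s_x\|_{\mathcal F}+\|\pi_2-t_x\|_{\mathcal F'}.$$

### 4.1 The Local Rank of a Cost

**Definition.** A *$(\sigma,w)$-configuration of size $N$* consists of points $y_i,z_i\in\mathcal Y$ and real numbers $\varphi_i,\psi_i$, for $1\le i\le2N$. With $\tilde c_{ij}=c(y_i,z_j)-\varphi_i-\psi_j$, we require:

1. $\tilde c_{ii}=0$ and $\tilde c_{ij}\ge0$ for all $i,j$;
2. $\tilde c_{ij}\ge\sigma$ whenever $j\le N$ and $i\ne j$;
3. $\varrho(y_i,y_{N+i})\le w$ for $i\le N$.

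The *local rank* $r(\sigma,w)$ is the largest such $N$, or 0 if there is none.

In words, $y_i\mapsto z_i$ is an optimal assignment, half of the targets prefer their own source by a margin $\sigma$, and each of those sources has a partner within distance $w$.

For $j\le N$ and $i\neq j$, the definition gives
$$\sigma\le\tilde c_{ij}+\tilde c_{ji}=c(y_i,z_j)+c(y_j,z_i)-c(y_i,z_i)-c(y_j,z_j).\tag{3}$$
By uniform continuity, $r$ is therefore finite. It is nonincreasing in $\sigma$ and nondecreasing in $w$. Deleting pairs of indices $(i,N+i)$ gives configurations of every smaller size. Finally, $r(1,1)\ge1$: choose points with $c(y_2,z_1)=1$ and $c(y_1,z_1)=c(y_2,z_2)=0$, and set $\varphi=\psi=0$.

The covariates enter through the expected local sample size
$$M_x(\epsilon)=m\,s_X\big(\{x':L|x'-x|^\alpha\le\epsilon\}\big).$$
Call $(\eta,\sigma,w)\in\mathbb D^3$ *admissible at $x$* if
$$r(\sigma,w)\ \ge\ \max\{1,\ \eta^2M_x(\eta w)\}.\tag{4}$$
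Let $R(x)$ be the largest value of $\eta\sigma$ over admissible triples. Define $M'_x$ and $R'(x)$ in the same way from $t_X$ and the transposed cost. Our rate is
$$\boxed{\ R_m=\int\big(R(x)+R'(x)\big)\,da(x).\ }\tag{5}$$
Taking $\sigma=w=1$ shows that $R(x),R'(x)\ge m^{-1/2}/2$.

To interpret (4), move a fraction $\eta$ of the mass within each pair of a configuration. This changes the conditional by at most $\eta w$ in $W_1$. By (2), the change need only affect about $M_x(\eta w)$ observations. Condition (4) says that these are too few to reveal the direction of the move in each pair.

The rank controls the increments of the potentials over short distances.

**Lemma 1.** *Let $E$ be a list of $n$ pairs $(y,y')$ with $\varrho(y,y')\le w$, and write $\Delta f=(f(y)-f(y'))_{(y,y')\in E}$. There are finite sets $U_1,U_2,\ldots\subset\mathbb R^E$, each containing 0, with*
$$\max_{v\in U_k}\|v\|_\infty\le21\cdot2^{-k},\qquad \log|U_k|\le C\,r(2^{-k},w)\log^2(2^kn).$$
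*For every $f\in\mathcal F$ there are $v_k\in U_k$ such that $\|\Delta f-\sum_{l=1}^kv_l\|_\infty\le7\cdot2^{-k}$ for all $k\ge0$.*

### 4.2 Sample-Based Estimation

We keep the form of the estimator of Manupriya et al. (2024), a transport cost plus two marginal regularizers, and change the regularizers.

For $0\le j\le J$, let $\mathcal Y_j$ be a smallest $2^{-j}$-net, so that $|\mathcal Y_0|=1$. Define weights summing to one over $u\in\mathcal Y_j$ by
$$\chi_{j,u}(y)\ \propto\ \big(2^{1-j}-\varrho(y,u)\big)_+^{\Lambda}.$$
For $j\ge1$, put $w_j=\min(1,2^{3-j})$ and $E_j=\{(u,u')\in\mathcal Y_j\times\mathcal Y_{j-1}:\varrho(u,u')\le w_j\}$. A vector $v\in\mathbb R^{E_j}$ defines the test function
$$T_jv(y)=\sum_{(u,u')\in E_j}\chi_{j,u}(y)\,\chi_{j-1,u'}(y)\,v_{(u,u')}.$$
Let $U_{jk}$ be the sets of Lemma 1 for $E_j$, and write $r_{jk}=r(2^{-k},w_j)$.

Given $x$, order the sample by the distance of $X_i$ to $x$, breaking ties by index. Let $n_{jk}$ be the smallest minimizer over $1\le n\le m$ of
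$$e_{jk}(n)=L|X_{(n)}-x|^\alpha/w_j+\sqrt{r_{jk}/n}.$$
The regularizer is
$$\Omega_x(\mu)=\sum_{j,k}\ \max_{v\in U_{jk}}\Big|\int T_jv\,d\mu-\frac1{n_{jk}}\sum_{i\le n_{jk}}T_jv(Y_{(i)})\Big|.$$
The sum runs over $1\le j\le J$ and $1\le k\le\lceil\log_2m\rceil$ with $r_{jk}\ge1$. Different components of a potential are thus matched over different neighbourhoods of $x$. Define $\Omega'_x$ likewise from the second sample and the transposed cost.

**Lemma 2.** *For every $x$ and all $\mu,\mu'\in\mathcal P(\mathcal Y)$,*
$$\|\mu-\mu'\|_{\mathcal F}\le\Omega_x(\mu)+\Omega_x(\mu')+C\Lambda/m.$$
*Under (2), $\mathbb E\,\Omega_x(s_x)\le C\Lambda^3R(x)$. The same statements hold for $\mathcal F',\Omega'_x,t_x$ and $R'(x)$.*

Let $\Pi$ be a model for the conditional plans $x\mapsto\pi_x$. Our estimator is a measurable solution of
$$\hat\pi\in\arg\min_{\pi\in\Pi}\int\Big[\int c\,d\pi_x+2\,\Omega_x(\pi_{x,1})+2\,\Omega'_x(\pi_{x,2})\Big]da(x).\tag{6}$$
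It uses $c,\varrho,L,\alpha$ and $a$, but not $s_X$ or $t_X$.

We assume that $\Pi$ contains an optimal conditional plan and that such a solution exists. Both hold, by measurable selection, when $\Pi$ consists of all measurable conditional plans. In that case (6) separates over $x$ into minimizations of continuous functions on a compact set.

We call the design *$\beta$-regular with constant $A\ge1$*, where $\beta>0$, if $M_x(\epsilon)$ and $M'_x(\epsilon)$ lie in $[A^{-1}m\epsilon^\beta,Am\epsilon^\beta]$ for all $\epsilon\in(0,1]$ and $a$-almost every $x$. For example, suppose that $s_X$ and $t_X$ have densities bounded above and below on a cube that supports $a$. Then $\beta=p/\alpha$.

**Theorem 1.** *Let $(\mathcal Y,\varrho)$ and $c$ be as in Section 2, let $s_X,t_X,a$ be arbitrary, and assume (2).*

1. *The estimator (6) satisfies*
$$\mathbb E\int\mathcal E_x(\hat\pi_x)\,da(x)\le C\Lambda^3R_m.$$
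*In particular, $\mathfrak M_m\le C\Lambda^3R_m$.*

2. *For all $m$ larger than a universal constant,*
$$\mathfrak M_m\ge\frac{R_m}{p^{3/2}\Lambda^3}\exp\Big(-C\sqrt{\log m\,\log\log m}\Big).$$

3. *If the design is $\beta$-regular with constant $A$, then for $m\ge m_0(\beta)$,*
$$\mathfrak M_m\ge\frac{R_m}{A\,p^{3/2}\Lambda^3}\,(C\log m)^{-1-4/\min(\beta,1)}.$$

**Corollary 1.** *Suppose in addition that $c$ is Hölder and that $\mathcal Y$ has finite upper box dimension.*

1. *The risk $\mathfrak M_m$, and the minimax risk of a conditional plan in the loss $\int\mathcal E_x\,da$, both equal $R_m$ up to a factor $m^{o(1)}$. For a regular design, the factor is polylogarithmic.*
2. *Let $\hat\mu,\hat\nu$ be empirical measures of $m$ samples each. The worst-case risk of $W_c(\hat\mu,\hat\nu)$ over all $\mu,\nu\in\mathcal P(\mathcal Y)$ is within a factor $m^{o(1)}$ of the minimax risk for estimating $W_c(\mu,\nu)$.*

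The proofs are in Supplementary §S1. The theorem covers continuous covariates, discrete covariates with replicates, and mixtures of the two. It does not assume overlap. If $a$ gives mass to a region away from the data, then $R_m$ does not tend to zero, and the bounds quantify the error that remains.

## 5 EXAMPLES

For a $\beta$-regular design, solving (4) for $\eta$ gives
$$R(x)\asymp\max_{\sigma\in\mathbb D}\ \sigma\min\Big\{1,\Big(\frac{\Gamma(\sigma)}m\Big)^{1/(2+\beta)}\Big\},\qquad\Gamma(\sigma)=\max_{w\in\mathbb D}\frac{r(\sigma,w)}{w^\beta}.\tag{7}$$
Suppose that $c$ is symmetric and $\Gamma(\sigma)\asymp\sigma^{-D}$. Up to constants, the maximum is then attained at $\sigma=1$ or at $\sigma\asymp m^{-1/D}$. Hence
$$R_m\asymp m^{-1/\max(D,\,2+\beta)}.$$

**Proposition 1.** *After scaling $c$ and $\varrho$ to have maximum 1, $\Gamma(\sigma)\asymp\sigma^{-D}$ holds in the following cases, where $k,q\in(0,1]$.*

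| | Response space | Metric in (2) | Cost | $D$ |
|---|---|---|---|---|
| (a) | connected, $\mathcal N(\epsilon)\asymp\epsilon^{-d}$ | $\varrho$ | $\varrho^k$ | $(d+\beta)/k$ |
| (b) | $[0,1]^d$ | $\lVert y-y'\rVert_2^q$ | $\lVert y-z\rVert_2^2$ | $\max\{q\beta+\frac{d-1}2,\ \frac{q\beta+d}2\}$ |
| (c) | $[0,1]^d$, $d\ge2$ | $\lVert y-y'\rVert_2$ | $\lVert y-z\rVert_1^2$ | $\beta+d-\frac12$ |

*(d) For $\ell\ge2$ labels with the discrete metric and the 0–1 cost, a $\beta$-regular design has $R_m\asymp\min\{1,(\ell/m)^{1/(2+\beta)}\}$, uniformly in $\ell$.*

The proof is in §S2. Case (a), on the cube with $k=\alpha=1$, shows that the exponent of Lin et al. (2026) cannot be improved for the distance cost. Cases (b) and (c) show that it can be improved for other Lipschitz costs. They also show that the squares of two equivalent norms can have very different rates.

In (a)–(c), the COT value can be estimated at the rate $m^{-1/4}$, up to logarithms, exactly when $\max(D,2+\beta)\le4$.

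## 6 CONCLUSION

For Hölder costs on spaces of finite box dimension, and Wasserstein-Hölder conditionals, the difficulty of COT is determined up to $m^{o(1)}$ by two objects: the local rank of the cost and the local mass of the covariate marginals.

The result has limits. We have not determined the logarithmic and subpolynomial factors. The regularizer may use exponentially many test functions, and it requires $L$ and $\alpha$. Our guarantee for the plan concerns its cost and marginals, and does not bound its distance to a particular optimal plan. Finally, the risk is a worst case that includes singular conditionals, so assumptions on their densities may allow faster rates.

---

# Supplementary Material

## S1 THEORETICAL PROOFS

We use the standard maximal inequality: if $Z_1,\dots,Z_n$ are centred sub-Gaussian variables with variance proxy $\tau^2$, then $\mathbb E\max_iZ_i\le\tau\sqrt{2\log n}$.

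### S1.1 Proof of Lemma 1

Fix $\sigma\in(0,1]$ and write $r=r(\sigma,w)$. Let $\mathcal G\subset\mathcal F$ be a family whose vectors $\Delta f$ are pairwise more than $7\sigma$ apart in the supremum norm. We first prove that
$$\log|\mathcal G|\le Cr\log^2(2n/\sigma).\tag{S1}$$

After adding constants, all members of $\mathcal G$ take values in $[0,1]$. The *label* of $f$ at $e=(y,y')\in E$ is $(\lfloor f(y)/\sigma\rfloor,\lfloor f(y')/\sigma\rfloor)$. Call two labels $\kappa,\kappa'$ *separated* if
$$|(\kappa_1-\kappa_1')-(\kappa_2-\kappa_2')|\ge6.$$
Rounding changes each coordinate of $\Delta f/\sigma$ by less than 1. So any two members of $\mathcal G$ have separated labels at some $e$.

A *pattern* is a subset $I\subset E$ together with an unordered pair of separated labels for each $e\in I$. A family *shatters* the pattern if each of the $2^{|I|}$ choices of labels is realized by one of its members.

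**Step 1: a shattered pattern has $|I|\le r$.** Fix $e\in I$ with labels $\kappa,\kappa'$, and put $D_l=\kappa_l-\kappa'_l$ for $l=1,2$. Name the two points of $e$ as $y_e,y'_e$ so that $|D_1|\ge|D_2|$. Name the two labels so that $D_1\ge0$. Then $D_1-D_2\ge6$ and $D_1\ge3$.

Let $f$ realize the label $\kappa$ at every pair of $I$. Let $f_e$ realize $\kappa'$ at $e$ and the same labels as $f$ on $I\setminus\{e\}$. The function $f-f_e$ is

- larger than $(D_1-1)\sigma$ at $y_e$;
- smaller than $(D_2+1)\sigma\le(D_1-2)\sigma$ at $y_e'$;
- smaller than $\sigma\le(D_1-2)\sigma$ at both points of every other pair of $I$.

Let $z_e$ attain the minimum that defines $f_e(y_e)$. Then, for all $y$,
$$c(y,z_e)-f_e(y)\ge c(y_e,z_e)-f_e(y_e).$$
Subtracting $f-f_e$ gives
$$c(y,z_e)-f(y)\ge c(y_e,z_e)-f(y_e)+\sigma$$
when $y$ is $y'_e$ or a point of another pair of $I$.

Next let $z'_e$ attain the minimum that defines $f(y'_e)$. Then $c(y,z'_e)-f(y)\ge c(y_e',z_e')-f(y_e')$ for all $y$.

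List the couples $(y_e,z_e)$ first and the couples $(y'_e,z'_e)$ second, in the same order. With $\varphi_i=f(y_i)$ and $\psi_i=c(y_i,z_i)-f(y_i)$, they form a $(\sigma,w)$-configuration of size $|I|$.

**Step 2: counting.** There are at most $Q=n(1+1/\sigma)^4$ choices of a pair $e$ and two labels. We claim that a subfamily $\mathcal H\subset\mathcal G$ with at least $(3Q)^l$ members shatters at least $2^l$ patterns. For $l=0$, it shatters the empty pattern.

For $l\ge1$, form at least $|\mathcal H|/3$ disjoint couples of members. At least $(3Q)^{l-1}$ of these couples are separated at the same $e$ by the same labels $\kappa,\kappa'$. By induction, the subfamily with label $\kappa$ at $e$ and the subfamily with label $\kappa'$ at $e$ each shatter at least $2^{l-1}$ patterns. None of these patterns involves $e$.

The family $\mathcal H$ shatters all of them. If a pattern is shattered by both subfamilies, then $\mathcal H$ also shatters its extension by $(e,\{\kappa,\kappa'\})$. This gives at least $2^l$ patterns and proves the claim.

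By Step 1, at most $(1+Q)^r$ patterns are shattered. Hence
$$\log|\mathcal G|\le\big(1+r\log_2(1+Q)\big)\log(3Q),$$
which gives (S1) when $r\ge1$. If $r=0$, then $|\mathcal G|\le1$, because two members would shatter a pattern of size one.

**Step 3: chaining.** Let $V_k$ be a maximal subset of $\Delta\mathcal F$ that contains 0 and has mutual distances larger than $7\cdot2^{-k}$. Then $V_k$ is a $7\cdot2^{-k}$-net, and $V_0=\{0\}$. Put
$$U_k=\{v-v':\ v\in V_k,\ v'\in V_{k-1},\ \|v-v'\|_\infty\le21\cdot2^{-k}\}.$$
The bound on $|U_k|$ follows from (S1) and the monotonicity of $r$. Given $f$, let $v_k$ be the difference between nearest points to $\Delta f$ in $V_k$ and in $V_{k-1}$. The sum of the $v_k$ telescopes. ∎

### S1.2 Proof of Lemma 2

**Regularity of the test functions.** Let $\phi(y)$ be the vector with entries $(2^{1-j}-\varrho(y,u))_+$, $u\in\mathcal Y_j$. In the $\ell_\Lambda$ norm,
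$$\|\phi(y)\|_\Lambda\ge2^{-j},\qquad\|\phi(y)-\phi(y')\|_\Lambda\le|\mathcal Y_j|^{1/\Lambda}\varrho(y,y')\le3\varrho(y,y').$$
The normalized vectors $\bar\phi=\phi/\|\phi\|_\Lambda$ therefore differ by at most $6\cdot2^j\varrho(y,y')$. We have $\chi_{j,u}=\bar\phi_u^\Lambda$. The mean value theorem and Hölder's inequality give
$$\sum_u|\chi_{j,u}(y)-\chi_{j,u}(y')|\le2\Lambda\|\bar\phi(y)-\bar\phi(y')\|_\Lambda\le12\Lambda\,2^j\varrho(y,y').$$
Since $2^j\le8/w_j$, it follows that
$$\|T_jv\|_\infty\le\|v\|_\infty,\qquad\mathrm{Lip}(T_jv)\le C\Lambda\|v\|_\infty/w_j.\tag{S2}$$

**The deterministic inequality.** For $f\in\mathcal F$, put $P_jf=\sum_u\chi_{j,u}f(u)$. Then $P_0f$ is constant, and $\|f-P_Jf\|_\infty\le1/m$ by the choice of $\delta$.

If $\chi_{j,u}(y)\chi_{j-1,u'}(y)>0$, then $(u,u')\in E_j$. Hence $P_jf-P_{j-1}f=T_j\Delta f$, where $\Delta$ is taken over $E_j$. By Lemma 1, $f$ is uniformly within $(1+7J)/m$ of a function of the form
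$$\text{constant}+\sum_{j,k}T_jv_{jk},\qquad v_{jk}\in U_{jk}.$$
Terms with $r_{jk}=0$ vanish, because then $U_{jk}=\{0\}$. Integrate against $\mu-\mu'$, and add and subtract the sample mean in each term. This proves the first statement.

**The expectation.** Consider the term $(j,k)$ of $\Omega_x(s_x)$. Condition on the covariates, which determine $n=n_{jk}$. By (2) and (S2), the bias of each sample mean is at most
$$C\Lambda2^{-k}L|X_{(n)}-x|^\alpha/w_j.$$
By Hoeffding's lemma and the maximal inequality, the expected largest fluctuation is at most
$$C2^{-k}\sqrt{\log(2|U_{jk}|)/n}\le C\Lambda2^{-k}\sqrt{r_{jk}/n}.$$
The term is also at most $42\cdot2^{-k}$. Its expectation is therefore at most
$$C\Lambda2^{-k}\,\mathbb E\min\{1,e_{jk}(n_{jk})\}.$$

Let $\eta$ be the largest element of $\mathbb D$ with $\eta^2M_x(\eta w_j)\le r_{jk}$. The triple $(\eta,2^{-k},w_j)$ is admissible, so $\eta2^{-k}\le R(x)$. We show that the last expectation is at most $C\eta$. This is clear if $\eta=1$.

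Otherwise, $M:=M_x(2\eta w_j)>r_{jk}/(4\eta^2)$. The number $n'$ of observations with $L|X_i-x|^\alpha\le2\eta w_j$ is binomial with mean $M$. By Chebyshev's inequality,
$$\mathbb P(n'<M/2)\le4/M\le16\eta^2.$$
On the complementary event, $n'\ge1$ and $e_{jk}(n_{jk})\le e_{jk}(n')\le(2+\sqrt8)\eta$.

Each term thus has expectation at most $C\Lambda R(x)$, and there are at most $C\Lambda^2$ terms. ∎

### S1.3 Proof of Theorem 1, Part 1

Define
$$\omega=\int\big(\Omega_x(s_x)+\Omega'_x(t_x)\big)da,\qquad\hat\omega=\int\big(\Omega_x(\hat\pi_{x,1})+\Omega'_x(\hat\pi_{x,2})\big)da,$$
$$d(x)=\|\hat\pi_{x,1}-s_x\|_{\mathcal F}+\|\hat\pi_{x,2}-t_x\|_{\mathcal F'},\qquad g(x)=\int c\,d\hat\pi_x-W_c(s_x,t_x).$$
With $\epsilon=C\Lambda/m$, we have
$$g\ge-d,\qquad\int d\,da\le\omega+\hat\omega+\epsilon,\qquad\int g\,da+2\hat\omega\le2\omega.$$
These follow, in order, from (1), from Lemma 2, and from comparing $\hat\pi$ with an optimal plan in $\Pi$.

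Together they give $\hat\omega\le3\omega+\epsilon$, and hence $\int d\,da\le4\omega+2\epsilon$. Since $|g|\le g+2d$,
$$\int\mathcal E_x(\hat\pi_x)\,da\le\int(g+3d)\,da\le14\omega+6\epsilon.$$
Take expectations, and use Lemma 2 and $R_m\ge m^{-1/2}$. The bound on $\mathfrak M_m$ follows by using the averaged cost of $\hat\pi$ as the estimator. ∎

### S1.4 A Hard Pair of Priors

Throughout the lower bound, $K=\lceil6\log_2m\rceil+1$. In particular, $K!\ge2^{K-1}\ge m^6$.

**Lemma S1.** *For $0<\epsilon\le1/K$, there are symmetric laws $P_0,P_1$ on $[-1,1]$ whose moments agree up to order $K$, with*
$$\mathbb E_0\xi^2=\mathbb E_1\xi^2=\epsilon^2,\qquad\mathbb E_0|\xi|\le K\epsilon^2,\qquad\mathbb E_1|\xi|\ge\epsilon/5.$$

*Proof.* Chebyshev's extremal inequality states that a polynomial of degree at most $K$, bounded by 1 on $[-1,1]$, is bounded by $(|u|+\sqrt{u^2-1})^K$ at any real $u$ with $|u|\ge1$. After an affine change of variable, every polynomial $q$ of degree at most $K$ satisfies
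$$|q(\epsilon^2)|\le\Big(\frac{K+1}{K-1}\Big)^K\max_{[K^{-2},1]}|q|\le9\max_{[K^{-2},1]}|q|.$$
By the Hahn–Banach and Riesz theorems, there is a signed measure $\gamma$ on $[K^{-2},1]$ with total variation at most 9 and $\int q\,d\gamma=q(\epsilon^2)$ for all such $q$.

The total mass of $\gamma$ is 1, so its positive part has mass $Z\in[1,5]$. The probability measures
$$\gamma_0=\gamma_+/Z,\qquad\gamma_1=(\delta_{\epsilon^2}+\gamma_-)/Z$$
have the same moments up to order $K$.

Under $P_l$, give $\xi$ a fair sign, and let $\xi^2$ have the law $\epsilon^2u^{-1}\gamma_l(du)$ on $(0,1]$, with the remaining mass at 0. This is possible because $\gamma_l$ is supported in $[\epsilon^2,1]$. Then
$$\mathbb E_l|\xi|^k=\epsilon^2\int u^{k/2-1}\,d\gamma_l(u)\qquad(k\ge1),$$
and all the claims follow. ∎

For a configuration of size $N$ and $\theta\in[-1,1]^N$, put
$$\mu_\theta=\frac1{2N}\sum_{i\le N}\big[(1-\theta_i)\delta_{y_i}+(1+\theta_i)\delta_{y_{N+i}}\big],\qquad\nu=\frac1{2N}\sum_{j\le2N}\delta_{z_j}.$$

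A configuration bounds the reduced costs only from below. To bound the transport cost from above, the next lemma assumes that the rank decays at larger margins.

**Lemma S2.** *Let $b\in(0,1]$, and let $\sigma\in\mathbb D$ with $\sigma\ge1/m$. Take a $(\sigma,w)$-configuration of size $1\le N\le m$, and suppose that*
$$r(B\sigma,w)\le NB^{-2-b}\quad\text{for all }B\in\{2,4,8,\dots\}\text{ with }B\sigma\le1.\tag{S3}$$
*Then there are laws $P_0,P_1$ as in Lemma S1 with the following property. If $\xi\in[-1,1]^N$ has independent coordinates of law $P_l$ under $\mathbb E_l$, then for every $\lambda\in[0,1]$,*
$$\mathbb E_1W_c(\mu_{\lambda\xi},\nu)-\mathbb E_0W_c(\mu_{\lambda\xi},\nu)\ge\frac{\lambda\sigma}H,\qquad H=(C\log m)^{1+4/b}.$$

*Proof.* Write $G(\theta)=W_c(\mu_\theta,\nu)-W_c(\mu_0,\nu)$. We choose the parameter $\epsilon$ of Lemma S1 at the end.

*Lower bound under $P_1$.* Regard plans as matrices indexed by $\{1,\dots,2N\}^2$. This does not change the optimal cost, even if some points coincide. The reduced cost is zero at $\theta=0$. So $G(\theta)$ equals the optimal cost for $\tilde c$ plus a linear function of $\theta$, and this linear function has mean zero under both laws.

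For $j\le N$, target $j$ must receive mass at least $(\theta_j)_+/(2N)$ from sources other than $j$. Each unit of this mass has reduced cost at least $\sigma$. Hence
$$\mathbb E_1G(\lambda\xi)\ge\lambda\sigma\,\mathbb E_1|\xi_1|/4\ge\lambda\sigma\epsilon/20.\tag{S4}$$

*Upper bound under $P_0$.* Let $E$ list the pairs $(y_{N+i},y_i)$. By duality,
$$G(\lambda\xi)\le\frac\lambda{2N}\sup_{f\in\mathcal F}\langle\xi,\Delta f\rangle.$$
Fix $B_*\ge2$. Expand $\Delta f$ by Lemma 1, keeping the terms $v_k$ with $2^{-k}\ge B_*\sigma$. There are at most $\log_2m$ such terms. The remainder has supremum norm at most $14B_*\sigma$, also when no term is kept. Its contribution to $\mathbb E_0G(\lambda\xi)$ is at most $7\lambda B_*\sigma K\epsilon^2$.

For a kept term, write $2^{-k}=B\sigma$ with $B\ge B_*$. By Lemma 1 and (S3),
$$\log|U_k|\le CNB^{-2-b}\log^2m.$$
Given the values $|\xi_i|$, the signs of the $\xi_i$ are independent and fair. Also $\mathbb E_0\|\xi\|_2\le\sqrt N\epsilon$. The maximal inequality gives
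$$\frac1{2N}\,\mathbb E_0\max_{v\in U_k}\langle\xi,v\rangle\le\frac{21B\sigma\cdot\sqrt N\epsilon}{2N}\sqrt{2\log|U_k|}\le C\sigma\epsilon B_*^{-b/2}\log m.$$
Summing over the kept terms, we obtain, for a universal $C_1\ge1$,
$$\mathbb E_0G(\lambda\xi)\le\lambda\sigma\epsilon\big(7B_*K\epsilon+C_1B_*^{-b/2}\log^2m\big).\tag{S5}$$

Choose $B_*=(80C_1\log^2m)^{2/b}$ and $\epsilon=1/(560B_*K)$. The bracket in (S5) then equals $1/40$. By (S4), the difference of expectations is at least $\lambda\sigma\epsilon/40$, which is at least $\lambda\sigma/H$. ∎

### S1.5 Proof of Theorem 1, Parts 2 and 3

By symmetry, we may assume that $\int R\,da\ge R_m/2$. For Part 2, put $b=\sqrt{\log\log m/\log m}$. For Part 3, put $b=\min(\beta,1)$. In both cases, take $m>16$ so large that the constant of Lemma S2 satisfies $H\le m/2$.

**Step 1: one triple for many covariates.** A triple that attains $R(x)$ has $\eta,\sigma\ge m^{-1/2}/2>2/m$. Since $r(\sigma,w)\ge1$, inequality (3) then forces $w>2\delta$. So at most $C\Lambda^3$ triples occur as $x$ varies.

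One of them, say $(\eta_0,\sigma_0,w)$, is therefore admissible on a Borel set $S$ with
$$\eta_0\sigma_0\,a(S)\ge R_m/(C\Lambda^3).\tag{S6}$$
In Part 3, we remove from $S$ the null set on which regularity fails. Put $N_0=\min\{m,r(\sigma_0,w)\}\ge1$. Then $\eta_0^2M_x(\eta_0w)\le N_0$ for $x\in S$.

**Step 2: choosing the margin.** Let $B_0\in\{1,2,4,\dots\}$ be the largest number such that
$$B_0\sigma_0\le1\quad\text{and}\quad r(B_0\sigma_0,w)\ge N_0B_0^{-2-b}.$$
The value 1 qualifies, and $B_0\le m$. Put $\sigma=B_0\sigma_0$ and $N=\lceil N_0B_0^{-2-b}\rceil$. There is a $(\sigma,w)$-configuration of size $N$, and the maximality of $B_0$ gives (S3).

Define
$$\eta=\eta_0B_0^{-1-b/2}\ \text{ in Part 2},\qquad\eta=\eta_0/(AB_0)\ \text{ in Part 3}.$$
In both cases,
$$\eta^2M_x(\eta w)\le N\qquad(x\in S).\tag{S7}$$
In Part 2, this follows from the monotonicity of $M_x$. In Part 3, it follows from $M_x(\eta w)\le A^2B_0^{-\beta}M_x(\eta_0w)$. Moreover,
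$$\eta\sigma\ge m^{-b/2}\eta_0\sigma_0\ \text{ in Part 2},\qquad\eta\sigma=\eta_0\sigma_0/A\ \text{ in Part 3}.\tag{S8}$$

**Step 3: the conditionals.** Partition $\mathbb R^p$ by a grid of cubes of diameter $h$, where $Lh^\alpha=\eta w$. Call a cube *active* if it meets $S$. For $x$ in an active cube $Q$, put
$$\lambda(x)=\eta\,\mathrm{dist}(x,\partial Q)/h,$$
and put $\lambda(x)=0$ elsewhere.

A uniform point of the unit cube has mean distance $1/(2p+2)$ to the boundary. Averaging over translations of the grid, we can therefore choose the grid so that
$$I:=\int\lambda\,da\ge\frac{\eta\,a(S)}{2(p+1)\sqrt p}.\tag{S9}$$

For each cube $Q$, let $\xi_Q\in[-1,1]^N$. Set
$$s_x=\mu_{\lambda(x)\xi_Q}\quad(x\in Q),\qquad t_x=\nu.$$
Each coordinate of $\theta(x)=\lambda(x)\xi_Q$ vanishes on the boundaries of the cubes. It is $(\eta/h)$-Lipschitz on $\mathbb R^p$ and bounded by $\eta/2$. Moving mass within pairs gives
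$$W_1(s_x,s_{x'})\le w\|\theta(x)-\theta(x')\|_\infty\le w\eta\min\{1,|x-x'|/h\}\le L|x-x'|^\alpha.$$
So (2) holds.

Under prior $l\in\{0,1\}$, let all the coordinates $\xi_{Q,i}$ be independent with the law $P_l$ of Lemma S2. Integrating the conclusion of that lemma over $x$ gives
$$\mathbb E_1\mathrm{COT}(s,t)-\mathbb E_0\mathrm{COT}(s,t)\ge I\sigma/H.\tag{S10}$$
The total variation distance between $s_x$ and $\mu_0$ is at most $\lambda(x)/2$. Hence $\mathrm{COT}(s,t)$ always lies in the interval of length $I$ centred at $W_c(\mu_0,\nu)$.

**Step 4: the two priors cannot be distinguished.** The second sample has the same law under both priors. An observation of the first sample can be generated as follows. Draw $X\sim s_X$ and an independent uniform index $i\le N$. Then draw a sign with mean $\theta_i(X)$. The response is $y_{N+i}$ if the sign is positive, and $y_i$ otherwise. Revealing the index and the sign can only increase the total variation distance.

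Condition on all covariates and indices, whose law does not depend on the prior. Group the observations by $g=(Q,i)$. The signs in different groups are independent, and those in inactive cubes are fair.

Consider an active group with $n_g$ observations, covariates $x_k$ and signs $\varepsilon_k$. Under prior $l$, the density of these signs with respect to fair signs is
$$\sum_{T\subset\{1,\dots,n_g\}}\mathbb E_l\big[\xi^{|T|}\big]\prod_{k\in T}\lambda(x_k)\varepsilon_k.$$
The terms with $|T|\le K$ agree under the two priors, and the products of signs are orthonormal. The total variation distance $d_g$ for this group thus satisfies
$$d_g^2\le\sum_{k>K}\binom{n_g}k\eta^{2k}.$$

The count $n_g$ is binomial with parameters $m$ and $q_g=s_X(Q)/N$. An active cube lies within distance $h$ of a point of $S$, so (S7) gives $mq_g\eta^2\le1$. Therefore
$$\mathbb E\,d_g^2\le\sum_{k>K}\frac{(mq_g\eta^2)^k}{k!}\le\frac{mq_g}{K!}.$$
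At most $m$ groups are nonempty, and $\sum_gq_g\le1$. By the Cauchy–Schwarz inequality, the two laws of the data are at total variation distance at most
$$\mathbb E\sum_gd_g\le\Big(m\sum_g\mathbb E\,d_g^2\Big)^{1/2}\le\frac m{\sqrt{K!}}\le m^{-2}.$$

**Step 5: conclusion.** Project any estimator onto the interval from Step 3. This does not increase its error under either prior. Its expectations under the two priors then differ by at most $Im^{-2}$. Using (S10), $\sigma\ge1/m$ and $H\le m/2$, we obtain
$$2\,\mathfrak M_m\ge I\big(\sigma/H-m^{-2}\big)\ge I\sigma/(2H).$$
With (S9), this gives
$$\mathfrak M_m\ge\frac{\eta\sigma\,a(S)}{Cp^{3/2}H}.$$
Part 3 now follows from (S6) and (S8). So does Part 2, because our choice of $b$ gives $Hm^{b/2}\le\exp(C\sqrt{\log m\log\log m})$. ∎

### S1.6 Proof of Corollary 1

Here $\Lambda=O(\log m)$. The averaged cost of any conditional plan estimates $\mathrm{COT}(s,t)$ with error at most $\int\mathcal E_x\,da$. The first statement therefore follows from Theorem 1.

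For the second, take $s_X=t_X=a=\delta_0$. Constant conditionals satisfy (2), so this is the unconditional problem with arbitrary $\mu=s_0$ and $\nu=t_0$. All the $n_{jk}$ equal $m$, so $\Omega_0(\hat\mu)=\Omega_0'(\hat\nu)=0$. By (1) and Lemma 2,
$$\mathbb E|W_c(\hat\mu,\hat\nu)-W_c(\mu,\nu)|\le C\Lambda^3R_m.$$
Part 2 of Theorem 1 completes the proof. ∎

## S2 MORE ON EXAMPLES

We prove Proposition 1. In this section, implicit constants may depend on the example. Scaling $c$ or $\varrho$, and restricting $\sigma,w$ to $\mathbb D$, changes only these constants. Since $\Gamma\ge1$, it suffices to construct configurations for small $\sigma$.

### S2.1 Powers of a Metric

For $k\le1$, the right side of (3) is at most $2\varrho(y_i,y_j)^k$. Hence $r(\sigma,w)\lesssim\sigma^{-d/k}$, and $r(\sigma,w)=0$ unless $w\gtrsim\sigma^{1/k}$.

Conversely, take a $3\epsilon$-separated set of size $N\gtrsim\epsilon^{-d}$. For $\epsilon\le1/2$, connectedness gives each point a partner at distance exactly $\epsilon$. All $2N$ points are then $\epsilon$-separated. With $z_i=y_i$ and $\varphi=\psi=0$, they form an $(\epsilon^k,\epsilon)$-configuration. Thus $\Gamma(\sigma)\asymp\sigma^{-(d+\beta)/k}$. ∎

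### S2.2 Squared Euclidean Cost

We measure $w$ in the Euclidean distance, so that $\Gamma(\sigma)\asymp\sup_wr(\sigma,w)w^{-q\beta}$.

**Upper bounds.** Inequality (3) gives
$$\sigma\le2\langle z_i-z_j,\,y_i-y_j\rangle\le\tfrac12|(y_i+z_i)-(y_j+z_j)|^2.$$
So $r=0$ unless $w\gtrsim\sigma$. Packing the points $y_i+z_i$, as in Dudley (1974), gives $r\lesssim\sigma^{-d/2}$. We now show that also
$$r(\sigma,w)\lesssim(w/\sigma)\,\sigma^{-(d-1)/2}.\tag{S11}$$

For $i\le N$, put
$$S_i=\tilde c_{N+i,i}+\tilde c_{i,N+i}=2\langle z_{N+i}-z_i,\,y_{N+i}-y_i\rangle\ge\sigma.$$
Then $|z_{N+i}-z_i|\ge S_i/(2w)$. For $j\le N$ with $j\ne i$, consider the affine function
$$F_{ji}(\zeta)=\big(|y_j-\zeta|^2-\varphi_j\big)-\big(|y_i-\zeta|^2-\varphi_i\big).$$
It satisfies $F_{ji}(z_i)\ge\sigma$ and $F_{ji}(z_{N+i})=\tilde c_{j,N+i}-\tilde c_{i,N+i}\ge-S_i$. Hence $F_{ji}\ge\sigma/2$ on the segment
$$\{z_i+u(z_{N+i}-z_i):\ 0\le u\le\sigma/(4S_i)\}.$$

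This segment lies in the cube and has length at least $\sigma/(8w)$. It therefore contains a point $\zeta_i$ with some coordinate equal to an integer multiple of $\sigma/(8\sqrt d\,w)$. Sort the indices $i\le N$ by that coordinate and that multiple. This gives $O(w/\sigma)$ classes.

For $i\ne j$,
$$2\langle\zeta_i-\zeta_j,\,y_i-y_j\rangle=F_{ji}(\zeta_i)+F_{ij}(\zeta_j)\ge\sigma.$$
Within a class, the selected coordinate contributes nothing to this inner product. The projections of the points $y_i+\zeta_i$ onto the other $d-1$ coordinates are thus $\sqrt\sigma$-separated. Each class has $O(\sigma^{-(d-1)/2})$ members, which proves (S11).

Combining the bounds gives
$$\Gamma(\sigma)\lesssim\sigma^{-(d+1)/2}\sup_{w\gtrsim\sigma}\ \min(w,\sqrt\sigma)\,w^{-q\beta}.$$
Up to constants, the supremum is attained at $w\asymp\sigma$ or at $w=\sqrt\sigma$. These two choices give the two terms of $D$.

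**Lower bounds.** A grid of spacing $\sqrt\sigma$, with adjacent points paired and $z_i=y_i$, gives $r(\sigma,\sqrt\sigma)\gtrsim\sigma^{-d/2}$.

Next, let $y_i=z_i$, for $i\le N$, form a grid of spacing $\sqrt\sigma$ in the face where the last coordinate is zero. Put
$$y_{N+i}=y_i+\sigma e_d,\qquad z_{N+i}=y_i+e_d,$$
$$\varphi_i=\psi_i=0,\qquad\varphi_{N+i}=-\sigma,\qquad\psi_{N+i}=(1-\sigma)^2+\sigma.$$
For $i,j\le N$, the reduced costs are
$$\tilde c_{ij}=\tilde c_{N+i,N+j}=|y_i-y_j|^2,$$
$$\tilde c_{N+i,j}=|y_i-y_j|^2+\sigma+\sigma^2,\qquad\tilde c_{i,N+j}=|y_i-y_j|^2+\sigma-\sigma^2.$$
So $r(\sigma,\sigma)\gtrsim\sigma^{-(d-1)/2}$. ∎

### S2.3 Squared $\ell_1$ Cost

**Upper bound.** The cost is Lipschitz, so (3) gives $r=0$ unless $w\gtrsim\sigma$. It remains to show that $r\lesssim\sigma^{-(d-1/2)}$. We use a shortening argument (see Villani, 2009, Chapter 8).

For $i\le N$, let $l_i=\|y_i-z_i\|_1$. If $l_i,l_j\le\sqrt\sigma/2$, then (3) gives $\sigma\le2(\|y_i-y_j\|_1+\sqrt\sigma/2)^2$. Hence $\|y_i-y_j\|_1\ge\sqrt\sigma/5$, and there are $O(\sigma^{-d/2})$ such indices.

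For every other index, take the central part of the segment $[y_i,z_i]$, of $\ell_1$ length $\sqrt\sigma/4$. Suppose that two such parts contain points at $\ell_1$ distance $\epsilon$. Let $u_i,u_j$ be the signed distances of these points from the two midpoints, and let $\bar l=(l_i+l_j)/2$. The triangle inequality gives
$$\|y_i-z_j\|_1\le\bar l+\epsilon+(u_i-u_j),\qquad\|y_j-z_i\|_1\le\bar l+\epsilon-(u_i-u_j).$$
We have $2\bar l^2\le l_i^2+l_j^2$ and $2(u_i-u_j)^2\le\sigma/8$. So (3) implies $\sigma\le O(\epsilon)+\sigma/8$, that is, $\epsilon\gtrsim\sigma$.

The central parts therefore have disjoint neighbourhoods of radius comparable to $\sigma$. Each neighbourhood has volume $\gtrsim\sigma^{d-1}\sqrt\sigma$, which proves the bound.

**Lower bound.** Let the $y_i$ form a grid in $[0,1/4]^d$, with spacing $\sigma$ in the first $d-1$ coordinates and $\sqrt\sigma$ in the last. Pair adjacent points along the first axis, discarding any that are left over. Put
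$$z_i=y_i+e_d/2,\qquad\varphi_i=-(y_i)_d,\qquad\psi_j=\tfrac14+(y_j)_d.$$
Let $u=(y_j-y_i)_d$, and let $l$ be the $\ell_1$ norm of the other coordinates of $y_j-y_i$. For $i\ne j$,
$$\tilde c_{ij}=(\tfrac12+u+l)^2-\tfrac14-u\ge u^2+l/2\ge\sigma/2.$$
Thus $r(\sigma/2,\sigma)\gtrsim\sigma^{-(d-1/2)}$, and $D=\beta+d-\frac12$. ∎

### S2.4 Finite Label Sets

By (3), the points $y_1,\dots,y_N$ are distinct, and each differs from its partner. So $r(\sigma,w)=0$ for $w<1$, and $r(\sigma,1)\le\ell$. Pairing distinct labels, with $z_i=y_i$, gives $r(1,1)\ge\lfloor\ell/2\rfloor$. Hence $\Gamma(\sigma)\asymp\ell$ on $\mathbb D$, and (7) gives the stated rate. ∎
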